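# Selected-Branch Inference for Deep Equilibrium Networks without a Length Promise: A Complexity Threshold at Coupling Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference in tanh deep equilibrium networks when the selected branch is well conditioned but may be very long. The recurrent weight consists of local blocks of bounded size and a global coupling of rank $r$. The requested equilibrium is the first point at which the branch reaches a terminal input.

For $r=0$, the branch can visit $3^n$ equilibria at one input value, yet its endpoint is computable to accuracy $2^{-b}$ in polynomial time. For $r=1$, the problem is PSPACE-complete, even at constant accuracy. Hardness holds for bistable neurons with a common self-weight and an arbitrarily weak positive coupling. A second construction has a unique start equilibrium and recurrent norm arbitrarily close to one. If the local blocks satisfy a strong monotonicity condition, every fixed rank is tractable.

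## 1. Introduction

A deep equilibrium network (DEQ) computes its hidden state by solving a fixed-point equation [1]. When that equation has several solutions, inference needs a rule for choosing one. Borisevich [4] selects an equilibrium by following an oriented branch, through its folds, from a seed to a terminal crossing. His algorithm has polynomial bit cost under local conditioning and terminal promises, together with a polynomial bound on the length of the branch [4, Theorem 4.22].

The same paper proposes an architecture in which small recurrent blocks communicate through an interface of dimension $r$. There, $r$ governs the size of the linear systems. We ask whether it also governs the global problem: *how large can the interface be before the length promise becomes indispensable?* An exponentially long branch does not settle this, because an algorithm may find the endpoint without traversing the branch.

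For the first-crossing rule, the promise can be dropped at rank zero and, unless $\mathrm P=\mathrm{PSPACE}$, at no positive rank.

- At rank zero, an algorithm that traces the blocks separately can skip exponentially long parts of the branch (Theorem 4.4).
- At rank one, the problem is PSPACE-complete (Theorems 6.4 and 6.5). It suffices to take shifted copies of the bistable neuron $x=\tanh(2x+u)$, perturb their input weights slightly, and feed all of them one weak common signal.

Local bistability matters here. If the blocks satisfy the symmetric-part bound of [4], then at every fixed rank the length promise follows from the other promises (Proposition 4.2).

Section 3 defines the problem and Section 4 gives the algorithms. Section 5 outlines the reduction, which is proved in Section 6.

## 2. Related work and computational complexity

### 2.1 Hardness of path following

Goldberg, Papadimitriou, and Savani [8] proved that the endpoint of the homotopy method is PSPACE-complete to compute, for Brouwer functions given by circuits and for bimatrix games derived from them. Goldberg [7] proved a path-following analogue in two dimensions. These are the closest lower bounds. Their Brouwer functions place a computation on an exponentially fine grid and use a general circuit to describe it. Our instances are analytic, have inverse-polynomial margins, and allow the coordinates to interact through only one linear functional.

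Our reduction starts from iterated reversible circuits, in the form established by Eppstein [6]. It uses Bennett's compute-and-uncompute technique [2], dual-rail encoding, and Johnson counters, all of which are standard.

### 2.2 Uncoupled and weakly coupled systems

At rank zero, the blocks behave like mountain climbers who must stay at a common altitude $u$. The endpoint argument in Lemma 4.7 is the classical mountain-climbing argument [9, 13]. Buchin, Ophelders, and Speckmann [5] give a linear-time algorithm for the related weak Fréchet distance between two one-dimensional curves. Here the number of curves is unbounded, and the seed need not be at the lowest altitude.

In weakly coupled bistable lattices, small terms decide how branches reconnect when several nodes are near a fold [3, 12]. We use that mechanism to address memory. Van Hecke [10] shows that interacting hysterons can process information through jumps between stable states. Our computation instead runs along one smooth equilibrium curve.

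Proposition 4.2 combines a volume bound with two familiar ideas: monotone equilibrium equations [14] and the reduction of low-rank recurrence to a few coordinates [11].

### 2.3 Contribution and limits

The main contributions are the rank-zero algorithm and the rank-one lower bounds. We know of no earlier version of either. The algorithm treats the first-crossing rule, whereas [4] permits more general terminal monitors. The hard instances have inverse-polynomial margins, and we make no claim about constant margins. The proofs are not machine-checked.

## 3. The architecture and the first-crossing problem

For $x\in\mathbb R^n$ and a scalar input $u$, put

$$H(u,x)=x-\tanh(Wx+vu+c),\qquad W=W_0+MN^T,$$

where $W_0$ is block diagonal and $M,N\in\mathbb R^{n\times r}$. The middle factor of the coupling in [4] has been absorbed into $M$. Norms are Euclidean unless marked otherwise.

The *margin* at a zero is the smallest of the $n$ singular values of $DH=[H_u\ H_x]$. The *slope* of a zero curve is $|du/d\ell|$, where $\ell$ is arclength.

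**Definition 3.1 (First-crossing inference).** An instance of encoding length $S$ consists of rational network data, rationals $u_0<u_*$, an integer $Q\ge2$ in unary, and an approximation within $Q^{-4}/100$ of a root $x_0$ of $H(u_0,\cdot)$. Follow the zero curve from the seed $(u_0,x_0)$, with $u$ initially increasing. It is promised to reach $u=u_*$. Let $\Gamma$ be the arc up to its first arrival. The other promises are:

- **(P1)** $n,\|W\|,\|M\|,\|N\|,\|v\|\le Q$, and $|u|\le Q$ on $\Gamma$.
- **(P2)** The margin is at least $1/Q$ on $\Gamma$.
- **(P3)** $u_0\le u_*-2/Q$. The slope is at least $1/Q$ at the seed and at all points of $\Gamma$ with $u\ge u_*-1/Q$.

The task is to compute the endpoint of $\Gamma$ to accuracy $2^{-b}$.

These promises supply the conditioning and terminal hypotheses of [4, Theorem 4.22], but no length bound. The arc $\Gamma$ is simple, since a regular curve that revisits a point is periodic. Put $\rho=Q^{-3}/100$ and $K=8Q^3$.

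**Lemma 3.2 (Local geometry).** *Let $G$ be $H$ or, when $r=0$, the residual of one block. Let $z$ be a zero of $G$ with margin at least $1/(2Q)$. The zero curve extends from $z$ for arclength $2\rho$ in both directions, with curvature at most $K$. Every zero at distance $e\le\rho$ from $z$ lies on this arc, within arclength $2e$ of $z$.*

*Proof.* Since $|\tanh''|\le1$ and $\|[v\ W]\|^2\le2Q^2$, the derivative $DG$ is $2Q^2$-Lipschitz. On the ball of radius $2\rho$ about $z$, it differs from $DG(z)$ by at most $0.04/Q$. The margin there exceeds $1/(4Q)$, and differentiating $G=0$ twice bounds the curvature by $2Q^2\cdot4Q=K$.

Let $t$ be the unit tangent at $z$. The phase $t^T(z'-z)$ increases along the arc at rate at least $1/2$, so it takes every value in $[-\rho,\rho]$. Two zeros in the ball with equal phase have a difference $h\perp t$. Then $\|h\|/(2Q)\le\|DG(z)h\|\le0.04\|h\|/Q$, so they coincide. ∎

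On such an arc, bordered Newton steps advance by a prescribed inverse-polynomial distance at polynomial bit cost. They also refine any visited point to $b$ bits at polynomial cost [4, Section 4.10]. We call this *tracking*. It stores only the current point and orientation, so first-crossing inference is solvable in polynomial space.

## 4. Inference without a length promise

### 4.1 Monotone local blocks

**Lemma 4.1 (Packing).** *A zero arc or closed zero curve of $G$ with length $L$ and margin at least $1/(2Q)$ contains $\lfloor L/(4\rho)\rfloor$ points at mutual distances greater than $\rho$.*

*Proof.* Take that many points at arclengths $0,4\rho,8\rho,\dots$. Every zero arc joining two of them has length at least $4\rho$, even if the curve closes up. Apply Lemma 3.2. ∎

**Proposition 4.2 (Automatic length bound).** *If $(W_0+W_0^T)/2\preceq(1-1/Q)I$, then $\Gamma$ has length $Q^{O(r+1)}$. Tracking therefore takes polynomial time for every fixed $r$.*

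*Proof.* Write $\eta=N^Tx$. Every zero satisfies $\operatorname{artanh}x-W_0x=M\eta+vu+c$. The left side is strongly monotone with modulus $1/Q$. Hence two zeros satisfy

$$\|x-x'\|\le Q^2\bigl(\|\eta-\eta'\|+|u-u'|\bigr).$$

The points of Lemma 4.1 thus have images $(u,\eta)$ separated by at least $\rho/(3Q^2)$. These images lie in a ball of radius $2Q^2$ in $\mathbb R^{r+1}$. Comparing volumes bounds their number by $Q^{O(r+1)}$. ∎

Without the hypothesis on $W_0$, the length bound fails already at rank zero.

**Example 4.3 (An exponential uncoupled branch).** Take $x_i=\tanh(2x_i+iu)$ for $1\le i\le n$, with $u_0=-1$ and $u_*=1$. Neuron $i$ has folds at $u=\pm E/i$, where $E=0.532\ldots$. Its fold interval lies strictly inside the earlier ones. Adding it therefore replaces each monotone traversal of that interval by three traversals. By induction, $\Gamma$ visits all $3^n$ equilibria at $u=0$, and these are more than $0.9$ apart.

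The fold inputs are separated by $\Omega(n^{-2})$. At each point, all diagonal entries of $H_x$ except possibly one consequently have magnitude $\Omega(1/n)$. In the remaining row, either the diagonal entry or the entry of $H_u$ has magnitude $\Omega(1)$. The promises thus hold with $Q=n^{O(1)}$.

### 4.2 Skipping along an uncoupled branch

**Theorem 4.4 (Rank zero).** *If $r=0$ and all blocks have size at most $m$, first-crossing inference has bit cost $Q^{O(m)}\operatorname{poly}(S+b)$, whatever the length of $\Gamma$.*

Write $H_j(u,x_j)$ for the residual of block $j$, $Z_j$ for its zero set, and $C_j\subset Z_j$ for the projection of $\Gamma$. A point of $\Gamma$ is a tuple of points $z_j\in Z_j$ with a common input. Deleting rows of $DH$ cannot decrease its margin, so $H_j$ has margin at least $1/Q$ on $C_j$. By Lemma 4.1 and a volume bound in dimension $m+1$, each $C_j$ has length at most a computable $\Lambda=Q^{O(m)}$. Put $\tau=Q^{-7}/1000$.

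**Lemma 4.5 (Only one block can turn).** *At each point of $\Gamma$, all block curves except possibly one continue monotonically in $u$ through an input distance $\tau$ in both directions, within arclength $2\rho$.*

*Proof.* Let $\gamma=1/(4Q^2)$. If $Z_j$ has slope below $\gamma$, its tangent equation and $\|\partial_uH_j\|\le Q$ give $\sigma_{\min}(\partial_{x_j}H_j)\le2\gamma Q=1/(2Q)$.

Suppose this holds for two blocks. Their corresponding left singular vectors have disjoint supports, and some unit combination $p$ of them annihilates $H_u$. Then $\|p^TDH\|\le1/(2Q)$, contradicting (P2).

So all blocks but at most one have slope at least $\gamma$. Each of these keeps slope at least $\gamma/2$ for arclength $\gamma/(2K)\le2\rho$. The input changes by at least $\gamma^2/(4K)>\tau$. ∎

**Lemma 4.6 (Transverse levels).** *At cost $Q^{O(m)}\operatorname{poly}(S)$ one can compute:*

1. *curves $\widehat C_j\subset Z_j$ containing all points within arclength $2\rho$ of $C_j$;*
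2. *a rational progression of input values with spacing $\tau$, called levels, which these curves cross transversally;*
3. *the crossings of each $\widehat C_j$ in order, numbering at most $\nu=Q^{O(m)}$.*

*Proof.* Track each block from its seed for arclength $\Lambda+1$ in both directions. Use samples at spacing between $\mu/2$ and $\mu$, where $\mu\le\rho$ is chosen below. Estimate margins within $0.1/Q$, and stop early if an estimate falls below $0.75/Q$. All traced points have margin at least $1/(2Q)$. No early stop occurs within $2\rho$ of $C_j$, where the margin is at least $0.96/Q$.

There are $O(n\Lambda/\mu)$ samples. For each sample, take a rational interval of length at most $6K\mu^2$ containing all values within $2K\mu^2$ of its input. Choose $\mu=Q^{-O(m)}$ so that these intervals have total length below $\tau/2$. Reducing them modulo $\tau$ gives a progression that avoids them all.

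Every crossing has slope greater than $K\mu$. Otherwise Taylor's formula would put the input of an adjacent sample within $\frac32K\mu^2$ of the level. The curve is therefore monotone between the two samples adjacent to a crossing, and all crossings appear as sign changes. Distinct crossings of one level are at least $\mu/2$ apart by Lemma 3.2. Refinement thus identifies repeated crossings when a block curve is closed. ∎

Fix a *top level* in $(u_*-1/Q,u_*)$. By (P3), $\Gamma$ crosses it exactly once and ends within further arclength one.

A *passage* from level $\alpha$ to level $\beta$ is a subarc of $\Gamma$ that starts on $\alpha$, ends on $\beta$, and otherwise stays strictly between them. We allow $\alpha=\beta$, meaning a single crossing together with its direction.

**Lemma 4.7 (Extension or reversal).** *Consider a passage from $z$ on $\alpha$ to $y$ on $\beta$, both below the top level. Let $\beta^+$ be the next level in its direction. Let $A_j$ be the arc of $Z_j$ that leaves $z_j$ in this direction and stops at its next meeting with $\alpha$ or $\beta^+$. Then $A_j\subset\widehat C_j$ for every $j$, and one of the following holds.*

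1. *Every $A_j$ ends on $\beta^+$. Then $\Gamma$ has a passage from $z$ to the tuple of their endpoints.*
2. *Exactly one arc $A_k$ ends on $\alpha$. Then $\Gamma$ returns to $\alpha$ before meeting $\beta^+$. The return point $z'$ is obtained from $z$ by replacing $z_k$ with the other end of $A_k$.*

*Proof.* The passage projects onto an initial part of each $A_j$, ending at $y_j$. By Lemma 4.5 at $y$, this part continues monotonically to $\beta^+$ inside $\widehat C_j$ for every block except possibly one, say $k$.

Let $z'$ be the first point of $\Gamma$ after $z$ on $\alpha$ or $\beta^+$. It exists because $\Gamma$ ends above the top level. Until then each projection moves within $A_j$, and it can meet these two levels only at an end of $A_j$.

If $z'$ lies on $\beta^+$, then each $z'_j$ is the far end of $A_j$, which is case 1. If $z'$ lies on $\alpha$, then $z'_j=z_j$ for $j\ne k$. Since $\Gamma$ is simple, $z'_k\ne z_k$, which gives case 2. In both cases the projection traverses all of $A_k$, so $A_k\subset C_k$. ∎

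*Proof of Theorem 4.4.* Track $\Gamma$ to the first level above $u_0$. By (P3) and the curvature bound, this takes arclength less than one. Start with the one-point passage there and apply Lemma 4.7 repeatedly, reading the arcs $A_j$ from the lists of Lemma 4.6.

In case 1, replace the passage by its extension. In case 2, replace it by the passage from $\beta$ to $\alpha$ that ends at $z'$. The start of this reversed passage is found by following each block curve back from $z'_j$ until it meets $\beta$. For $j\ne k$, this returns $y_j$. Stop at the top level, then track to $u_*$ and refine to $b$ bits.

It remains to count the steps. An extension enlarges the interval between the two levels by $\tau$, and a reversal leaves it unchanged. There are at most $2Q/\tau$ extensions.

Consider a run of consecutive reversals. Whether block $j$ is replaced depends only on its projection of the current passage and on the direction. If it is not replaced, that projection is unchanged. The directions alternate, so a block that survives the first two reversals survives the entire run. At most two blocks therefore change during the run.

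The successive passage endpoints are distinct points of $\Gamma$, and the crossings of those two blocks determine them. The run has at most $\nu^2$ steps. The total number of steps is $Q^{O(m)}$. ∎

## 5. The hardness mechanism from a bird's-eye view

**Store a bit beside a fold.** Two solutions of a bistable neuron meet at a fold. They represent zero and one, and passing through the fold flips the bit.

**Use two banks.** All neurons receive a common field $y$. The first bank folds near $y=E$ and the second near $y=0$, so the branch moves back and forth between these values.

**Read through the coupling.** At $y=E$, the two solutions of each first-bank neuron coincide. The input $u$ at which the branch arrives therefore records only a weighted sum of the second bank's bits. The roles are exchanged at $y=0$.

**Write through the input weights.** Small differences in input weights tilt the fold lines in the $(u,y)$ plane. The arrival value of $u$ decides which fold is met first.

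Each bank thus flips one bit, addressed by a weighted sum of the other bank's bits. We show that this process is PSPACE-hard and then realize it with polynomial margins.

## 6. Hardness theorems

### 6.1 A two-bank machine

**Definition 6.1.** A *two-bank machine* has disjoint sets of bits $B_1,B_2$, all initially zero. Bit $k$ has a positive integer weight $a_k$. A state $s$ has totals $T_i=\sum_{k\in B_i}a_ks_k$. The banks move alternately, bank 1 first. Bank 1 flips its bit $f_1(T_2)$ and bank 2 flips its bit $f_2(T_1)$, where $f_1,f_2$ are given tables. The machine halts when it flips one of two designated bits of $B_2$, called *accept* and *reject*.

The machine is *ordered* if each bank has half-integer thresholds $-\frac12=t_0<t_1<\cdots$, followed by a final threshold $\infty$, such that its $j$th bit is flipped exactly when the observed total lies in $(t_{j-1},t_j)$.

**Lemma 6.2.** *Acceptance is PSPACE-hard for ordered machines with all numbers written in unary. This remains true under the following promises:*

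- **(M1)** *The machine halts.*
- **(M2)** *For a given integer $T_*$, one has $T_2<T_*$ before the halting move and $T_2\ge T_*$ after it.*
- **(M3)** *$T_1\ge1$ after every move.*

*Proof.* **Step 1: a reversible program.** Computing the $t$th iterate of a given reversible circuit on a given string, with $t$ in binary, is $\mathrm{FP}^{\mathrm{PSPACE}}$-complete under functional many-one reductions [6, Theorem 3 and Observation 9]. Membership in any PSPACE language can thus be decoded in polynomial time from such an iterate, with $t\ge1$. Allowing constant wires, we may use only Toffoli gates. Such a gate flips its target when its two controls are one.

Append gates that increment a counter large enough to hold $t$. Next, compute into clean wires the test "counter $=t$", the decoded answer, and its negation. Add two *stop instructions*, each of which halts when its two control wires are one. The accepting instruction reads the test and the answer, and the rejecting instruction reads the test and the negation. Finally, uncompute the auxiliary wires.

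Repeated cyclically, this program halts with the correct answer. Because of the counter, no completed pass leaves the wires in their initial state.

**Step 2: banks that observe counts.** For now, allow nonzero initial bits. Split each bank into at most four groups, and let each bank observe the number of ones in every group of the other.

Bank 1 has two *work bits* $p,\bar p$ for each program wire, holding its value and its complement. It also has an idle work bit, initially zero. With $q$ wires, exactly $q$ of these work bits are one between instructions. Bank 2 has four work bits, initially zero: flag, idle, accept, and reject.

A *round* has four moves. Each bank flips a work bit, and then each flips a clock bit. A Toffoli gate with controls $p_1,p_2$ and target $p_3$ takes the following six rounds. "Test" means that bank 1 currently has exactly $q-2$ work bits equal to one.

| Round | Bank 1 flips | Bank 2 then flips |
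|---|---|---|
| 1 | $p_1$ | idle |
| 2 | $p_2$ | flag if the test holds, otherwise idle |
| 3 | $p_3$ if the flag is set, otherwise idle | idle |
| 4 | $\bar p_3$ if the flag is set, otherwise idle | flag if the test holds, otherwise idle |
| 5 | $p_2$ | idle |
| 6 | $p_1$ | idle |

In rounds 2 and 4, the test holds exactly when both controls were one. The schedule therefore executes the gate and restores the controls, the flag, and the idle bits. A stop instruction uses the same schedule, with accept or reject in place of the flag in round 2.

Let one pass take $P$ rounds. Each bank has $P$ clock bits, initially zero, which it flips cyclically. After $j$ clock flips, the first clock bit and the number of ones in the clock determine $j$ modulo $2P$. The number of work flips is $j$ or $j+1$, and the parity of the work bits distinguishes these cases.

Use as groups the first clock bit, the other clock bits, the flag if present, and the other work bits. Each bank can then recover the other's move count modulo $4P$, and hence its own. Every move is a function of the observed counts.

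Bank 1 never returns to its initial state. Its clock and work parity would force such a return to occur after a whole number of passes, when the wires differ from their initial values.

**Step 3: one total.** Let $G$ exceed every group size, and give group $i\in\{0,1,2,3\}$ weight $G^i$. The counts are the base-$G$ digits of the total. Replace each initially nonzero bit by its complement, changing its weight from $G^i$ to $G^4-G^i$. Modulo $G^4$, this shifts the total by a known constant, so the counts remain recoverable.

We now have a two-bank machine of polynomial size. Table entries that are never used can be chosen arbitrarily. Promise (M3) holds because bank 1 never returns to its initial state.

**Step 4: ordering the tables.** Pad both banks with unused bits so that each has bits $1,\dots,m$. Let $J$ exceed every possible total. Add relay bits to bank $i$:

- $P_0,\dots,P_{J-1}$, where $P_e$ has weight $Jf_i(e)$;
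- $R_1,\dots,R_m$, where $R_h$ has weight $J(m+h)$.

On observing $Jh+e$ with $0\le e<J$, a bank flips $P_e$ if $h=0$. It flips $R_h$ if $1\le h\le m$, and its old bit $\min(h-m,m)$ if $h>m$. These tables are ordered.

Suppose all relays are zero and bank $i$ observes $e$. Put $h=f_i(e)$. The next five moves are:

1. Bank $i$ sets $P_e$.
2. The other bank observes quotient $h$ and sets $R_h$.
3. Bank $i$ observes quotient $m+h$ and flips its old bit $h$.
4. The other bank still observes quotient $h$ and clears $R_h$.
5. Bank $i$ observes $e$ again and clears $P_e$.

These moves simulate one old move and pass the turn. All totals stay below $T_*=(2m+1)J$. Give accept and reject the new weight $T_*$, which has no effect before halting and ensures (M2). Promise (M3) persists, since a relay of bank 1 stays set until its first old bit has been set. ∎

### 6.2 Realization by bistable neurons

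Fix a rational $w>1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $w$.

**One neuron.** The equation $x=\tanh(wx+h)$ is equivalent to $\psi(x)=h$, where $\psi(x)=\operatorname{artanh}x-wx$. Put $\xi=\sqrt{1-1/w}$. The odd function $\psi$ has a nondegenerate local maximum $E=\psi(-\xi)>0$.

For a *deficit* $d\ge0$, let $X_0(d)\in(-1,-\xi]$ solve $\psi(x)=E-d$. For $0\le d\le3E/2$, let $X_1(d)$ be the solution in $[-\xi,\xi)$. Then $X_0$ is decreasing, $X_0(0)=X_1(0)=-\xi$, and $X_1(E)=0$. Put $\Delta=X_1(E)-X_0(E)>0$. For $e\in\{0,1\}$,

$$|\psi'(X_e(d))|=\Omega(\sqrt d),\qquad |X_e'(d)|=O(d^{-1/2}),\qquad |X_e(d)-X_e(d')|=O\bigl(\sqrt{|d-d'|}\bigr).\tag{1}$$

Near zero these bounds follow from nondegeneracy. They hold for large $d$ because $\psi'(X_0(d))$ grows exponentially.

**Scales and coupling.** Take a machine from Lemma 6.2. Let $1/\theta$ be a polynomially bounded integer exceeding the sum of all weights, $T_*$, all finite thresholds, and a sufficiently large constant. Set $\kappa=\theta^4$, $\delta=\theta^5$, and $I=[-E-1,E+1]$. For a sign $\varsigma\in\{1,-1\}$, put

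$$g_k=\varsigma\kappa a_k\quad(k\in B_1),\qquad g_k=\kappa a_k\quad(k\in B_2).$$

Thus $\|g\|_1\le\theta^3$. For a state $s$ and $0\le y\le E$, define

$$U_s(y)=y-\sum_{k\in B_1}g_kX_{s_k}(E-y)+\sum_{k\in B_2}g_kX_{s_k}(y).$$

Write $U_0$ for this function at the zero state. Since $X_0(0)=X_1(0)$,

$$U_s(E)=U_0(E)+\kappa\Delta T_2,\qquad U_s(0)=U_0(0)-\varsigma\kappa\Delta T_1.\tag{2}$$

**Addresses.** The affine functions

$$\zeta_1(u)=\frac{u-U_0(E)}{\kappa\Delta},\qquad \zeta_2(u)=-\varsigma\,\frac{u-U_0(0)}{\kappa\Delta}$$

recover the totals in (2). If $k$ is the $j$th bit of bank $i$, use that bank's thresholds to define

$$\lambda_k(u)=\sum_{l=0}^{j-1}\bigl(t_l-\zeta_i(u)\bigr).$$

The functions for bits $j+1$ and $j$ differ by $t_j-\zeta_i(u)$. If $\zeta_i(u)$ is within $1/4$ of an integer $T\ge0$, the function for $k=f_i(T)$ is therefore the smallest in its bank, by at least $1/4$.

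Perturb the coefficients so that $\theta^{11}\lambda_k$ is rational affine for $k\in B_1$, and $\theta^{11}\lambda_k-E$ is rational affine for $k\in B_2$. This can be done in polynomial time while changing each $\lambda_k$ by at most $1/16$ on $I$. On that interval we then have

$$\lambda_l(u)-\lambda_k(u)\ge\tfrac18\quad\text{if }|\zeta_i(u)-T|\le\tfrac14,\ \ k=f_i(T),\ \ l\in B_i\setminus\{k\},\tag{3}$$

$$\theta^{11}\bigl(|\lambda_k|+|\lambda_k'|\bigr)=O(\theta^6).\tag{4}$$

**The equations.** Let the *drive* $\phi$ be a $C^1$ function with

$$|\phi(u)-u|+|\phi'(u)-1|=O(\theta^6)\quad\text{on }I.\tag{5}$$

Put $y=\phi(u)+g^Tx$ and consider

$$\begin{aligned}x_k&=\tanh\bigl(wx_k+y-\theta^{11}\lambda_k(u)\bigr)&&(k\in B_1),\\ x_k&=\tanh\bigl(wx_k+y-E+\theta^{11}\lambda_k(u)\bigr)&&(k\in B_2).\end{aligned}\tag{6}$$

For given $u$ and $y$, the individual equations have the solutions

$$\begin{aligned}x_k&=X_{s_k}(d_k),&d_k&=E-y+\theta^{11}\lambda_k(u)&&(k\in B_1),\\ x_k&=-X_{s_k}(d_k),&d_k&=y+\theta^{11}\lambda_k(u)&&(k\in B_2).\end{aligned}\tag{7}$$

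These form an equilibrium exactly when

$$u=\Phi_s(u,y):=u-\phi(u)+y-g^Tx.\tag{8}$$

Choose a rational $u_0$ within $\theta$ of $E/2$. Choose a rational $u_*$ within $\kappa\Delta/10$ of $U_0(E)+\kappa\Delta(T_*-\frac12)$.

**Proposition 6.3 (The branch executes the machine).** *System (6) has an efficiently computable seed at $u_0$ with $s=0$. The branch leaving it with increasing input reaches $u_*$. Up to its first arrival:*

1. *$u\in I$ and the margin is $\Omega(\theta^6)$;*
2. *the slope is $\Omega(\theta^3)$ at the seed and wherever $u\ge u_*-\kappa\Delta/4$;*
3. *if $\varsigma=-1$, then $u\ge U_0(0)+0.9\,\kappa\Delta$.*

*At the endpoint, the accept neuron has value below $\xi/2$ if the machine accepts, and above $\xi$ if it rejects.*

*Proof.* **Transit arcs.** Fix $s$, and let $u\in I$ and $y\in[\delta,E-\delta]$. By (4), all deficits lie in $[\delta/2,E]$. Equations (1), (4), and (5), with $\|g\|_1\le\theta^3$, give

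$$\Phi_s=U_s(y)+O(\theta^6),\qquad \partial_u\Phi_s=O(\theta^6),\qquad \partial_y\Phi_s=1+O(\theta^{1/2}).$$

Also $|U_s(y)-y|\le\theta^3$. Hence $\Phi_s(\cdot,y)$ is a contraction of $I$ into itself. Its fixed points form the *transit arc* of $s$, on which

$$u=U_s(y)+O(\theta^6),\qquad du/dy=1+O(\theta^{1/2}).\tag{9}$$

Each $dx_k/du$ is $O(\delta^{-1/2})$, and there are at most $1/\theta$ neurons. The slope is therefore $\Omega(\theta^3)$. The seed is the point of the zero-state transit arc with $u=u_0$. Scalar bisection computes it to any requested precision.

**Upper turns.** Let $k=f_1(T_2)$. Use $x_k\in[X_0(2\delta),X_1(2\delta)]$ as a parameter, and put $d=E-\psi(x_k)\in[0,2\delta]$. Seek $u$ in the interval

$$|u-U_s(E)|\le\kappa\Delta/4,\tag{10}$$

with $y=E-d+\theta^{11}\lambda_k(u)$. Define the other neurons by (7).

By (2), $\zeta_1(u)$ is within $1/4$ of $T_2$. Thus (3) and (4) show that every other neuron $l$ of bank 1 has

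$$d_l=d+\theta^{11}(\lambda_l-\lambda_k)\in[\theta^{11}/8,\ 3\delta].$$

The deficits in bank 2 are $E+O(\delta)$. After these substitutions, the right side of (8) equals

$$U_s(E)+O(\delta+\theta^3\sqrt\delta)=U_s(E)+O(\theta^5).$$

Its derivative in $u$ is $O(\theta^6+\theta^3\theta^{-11/2}\theta^6)=O(\theta^{7/2})$. It is therefore a contraction of the interval (10) into itself. Its fixed points form a $C^1$ arc parametrized by $x_k$, with $u=U_s(E)+O(\theta^5)$ throughout.

Near both ends of this arc, $y$ lies in $(\delta,E-\delta)$. By uniqueness of the transit solution, those ends lie on the transit arcs of $s$ and of $s$ with bit $k$ flipped. On either transit arc, $d_k$ strictly decreases as $y$ increases. A branch ascending the first transit arc thus enters the turn, passes through $x_k=-\xi$, and descends the second transit arc.

**Lower turns.** Take $k=f_2(T_1)$, use the parameter $-x_k$, and set $d=E-\psi(-x_k)$ and $y=d-\theta^{11}\lambda_k(u)$. By (2), $\zeta_2(U_s(0))=T_1$. The same estimates apply with the banks exchanged. They give a turn with $u=U_s(0)+O(\theta^5)$ that flips bit $k$ and sends the branch upward again.

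**Margin.** At each constructed point, all neurons except possibly one, $k$, have deficit at least $\theta^{11}/8$. Hence $\psi_l':=\psi'(x_l)$ has magnitude $\Omega(\theta^{11/2})$ for $l\ne k$. Divide row $l$ of the linearization of (6) by $1-x_l^2=\Omega(1)$. For an arbitrary right side $e$, the resulting system is

$$\psi_l'\dot x_l-g^T\dot x-v_l\dot u=e_l,\qquad v_l=\phi'\mp\theta^{11}\lambda_l'=1+O(\theta^6).$$

Set $\dot x_k=0$. Subtracting row $k$ from the other rows and substituting back gives

$$\dot x_l=\frac{e_l-e_k+(v_l-v_k)\dot u}{\psi_l'},$$

$$\Bigl(v_k+\sum_{l\ne k}\frac{g_l(v_l-v_k)}{\psi_l'}\Bigr)\dot u=-e_k-\sum_{l\ne k}\frac{g_l(e_l-e_k)}{\psi_l'}.$$

The coefficient of $\dot u$ is $1+O(\theta^{7/2})$. Thus $\dot u=O(\theta^{-5/2})\|e\|$ and $\dot x_l=O(\theta^{-11/2})\|e\|$. This defines a right inverse of norm $O(\theta^{-6})$, which proves item 1.

In particular, the zero set is locally a single curve at every constructed point. The arcs above are therefore the actual continuation, and their turns execute the machine's moves in order.

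**The terminal crossing.** Transit arcs are monotone in $u$, and lower turns have $u=O(\theta^3)$. By (2) and (M2), all points up to the end of the halting turn satisfy

$$u\le U_0(E)+\kappa\Delta(T_*-1)+O(\theta^5)<u_*-\kappa\Delta/4.$$

The next transit arc ascends to $U_s(E)+O(\theta^5)>u_*$. The first crossing lies on this arc, and item 2 follows.

At the crossing, (9) gives $y=E+O(\theta^3)$. The accept neuron belongs to bank 2, so its deficit is also $E+O(\theta^3)$. Its value is $O(\theta^{3/2})$ if its bit is one, and exceeds $\xi$ if its bit is zero.

Finally, let $\varsigma=-1$. By (2) and (M3), every lower turn has $u\ge U_0(0)+\kappa\Delta-O(\theta^5)$. Monotonicity of the transit arcs gives item 3. ∎

### 6.3 Weak positive coupling

**Theorem 6.4 (Rank one).** *Fix rationals $w>1$ and $\epsilon>0$. First-crossing inference is PSPACE-complete for networks with*

$$W=wI_n+\mathbf 1g^T,\qquad g>0,\qquad \|\mathbf 1g^T\|\le\epsilon,\qquad \|v-\mathbf 1\|\le\epsilon,$$

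*whose seed is an attracting fixed point. Specifically, it is PSPACE-hard to distinguish whether a designated terminal coordinate is below $\xi/2$ or above $\xi$.*

*Proof.* Section 3 gives the polynomial-space algorithm. For hardness, take $\varsigma=1$ and $\phi(u)=u$. System (6) is then a rational network of the stated form, with $\|\mathbf 1g^T\|\le\theta^{5/2}$ and $\|v-\mathbf 1\|=O(\theta^{11/2})$. Both are below $\epsilon$ for small $\theta$.

Proposition 6.3 supplies (P1)–(P3) with $Q=\theta^{-O(1)}$, and Lemma 6.2 gives hardness. At the seed, all bits are zero and all deficits are $E/2+O(\theta)$. Each $w(1-x_k^2)$ is thus bounded by a constant below one. Since $\|g\|_1\le\theta^3$, the derivative of the update has maximum-norm operator norm below one there. ∎

### 6.4 A unique start equilibrium

Theorem 6.4 uses a supplied seed among many equilibria. Hardness persists when the seed is forced.

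**Theorem 6.5 (Unique start).** *Fix rationals $w>1$ and $\epsilon>0$. The same decision problem is PSPACE-complete when $r=1$, $W_0$ is diagonal with entries in $\{0,w\}$, $\|MN^T\|\le\epsilon$, and the seed is the only equilibrium at its input. In particular, hardness holds with $\|W\|$ below any fixed constant greater than one.*

*Proof.* Take $\varsigma=-1$. We build a drive that levels off just below all inputs used by the computation, leaving an entrance for the zero state.

**The drive.** Choose a rational $\bar u$ within $\kappa\Delta/20$ of $U_0(0)+\kappa\Delta/2$. Put $A=\lceil E\rceil+3$ and $h=\theta^{11}$. Add $A/h$ driver neurons, and set

$$\tilde x_l=\tanh\frac{u-\bar u-lh}{\delta}\quad(0\le l<A/h),\qquad \phi(u)=\bar u+\frac h2\sum_l(1+\tilde x_l).$$

Together with (6), this is a rational network of coupling rank one. The vector $M$ is the indicator of the bank neurons, and $N=(g,h/2,\dots,h/2)$. Thus $\|MN^T\|=O(\theta^{5/2})$.

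The drive is increasing and lies between $\bar u$ and $\bar u+A$. With $a=u-\bar u$, its sum is a Riemann sum for

$$\frac12\int_0^A\Bigl(1+\tanh\frac{a-t}{\delta}\Bigr)dt=\frac\delta2\log\frac{1+e^{2a/\delta}}{1+e^{2(a-A)/\delta}}.$$

Total variation bounds the discretization error by $h$, and its derivative by $h/\delta=\theta^6$. For $\kappa\Delta/4\le a\le A-1$, the integral and its derivative differ from $a$ and $1$ by $O(e^{-\Delta/(2\theta)})$. Hence (5) holds on the part of $I$ where $u\ge\bar u+\kappa\Delta/4$.

Apply Proposition 6.3 to the drive obtained by extending this part along its tangent line to the left. By item 3, the resulting branch stays strictly inside the region where the two drives agree. It is therefore a branch of the actual network.

Its margin and required slopes remain inverse polynomial. Indeed, each linearized driver equation determines its own variable from $\dot u$, with a coefficient of size at most $1/\delta$. Eliminating these variables leaves the linear system already treated, with a polynomially bounded change of right side.

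**The entrance.** Fix $s=0$, and let $u\le u_0$ and $y\in[\delta,3E/4]$. Since $\varsigma=-1$, every $\lambda_k$ is decreasing, with derivative $-\Omega(\theta^{-4})$. Hence $\theta^{11}\lambda_k(u)\ge-O(\theta^6)$, and all deficits are at least $\delta/2$. The equilibrium equation becomes $y=\Xi(u,y)$, where

$$\Xi=\phi(u)-U_0(0)+\kappa\sum_{k\in B_1}a_k\bigl[X_0(E)-X_0(d_k)\bigr]+\kappa\sum_{k\in B_2}a_k\bigl[X_0(0)-X_0(d_k)\bigr].$$

By (1), $\partial_y\Xi=O(\theta^{1/2})$. At $y=\delta$, the last sum is nonnegative, and the deficits in the first sum are at least $E-2\delta$. Therefore

$$\Xi(u,\delta)\ge0.45\,\kappa\Delta-O(\theta^3\delta)>\delta.$$

At the other end, $\Xi(u,3E/4)\le\phi(u_0)+O(\theta^3)<3E/4$.

There is thus exactly one solution $y$ in this interval for each $u\le u_0$. These solutions form a smooth graph ending at the seed of Proposition 6.3.

Along this graph, the bank part of $H_x$ is a diagonal matrix with entries $1-w(1-x_k^2)=\Omega(\theta^{5/2})$, minus a matrix of maximum-norm operator norm at most $\theta^3$. The full matrix is block triangular, with the identity as its driver block. Consequently $\|H_x^{-1}\|=\theta^{-O(1)}$, which bounds both margin and slope.

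**The new seed.** Start on this graph at $u=-\theta^{-8}$. The driver values are determined by the input, and every $\theta^{11}\lambda_k(u)$ is $\Omega(1/\theta)$. Each bank preactivation therefore has magnitude $\Omega(1/\theta)$, for every bank state in the cube with coordinates in $[-1,1]$. The bank update is a strong contraction on that cube, so the equilibrium is unique and efficiently computable.

Its branch follows the entrance, where $u\le u_0$, and then executes the machine. All promises hold with $Q=\theta^{-O(1)}$. ∎

## 7. Conclusion

For bounded block size, the results give the following classification of first-crossing inference.

| Local blocks | Coupling rank | Branch length | Complexity |
|---|---|---|---|
| Symmetric part at most $(1-1/Q)I$ | any fixed $r$ | polynomial | polynomial time (Proposition 4.2) |
| Arbitrary | $r=0$ | can be exponential | polynomial time (Theorem 4.4) |
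| Arbitrary, or even diagonal | any $r\ge1$ | can be exponential | PSPACE-complete (Theorems 6.4 and 6.5) |

Unless $\mathrm P=\mathrm{PSPACE}$, no algorithm can achieve the polynomial guarantee of [4, Theorem 4.22] from its conditioning and terminal promises alone. This remains so with scalar blocks and a single arbitrarily weak feedback channel. The rank-one problem with constant margins remains open.
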